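\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\yd}{y^{\dagger}}
\newcommand{\od}{\omega^{\dagger}}
\newcommand{\xa}{x^{\delta}_{\alpha,\beta}}

\begin{document}

\begin{center}
\Large\bf Sharp conditions for the linear convergence rate of
$\alpha\ell_1-\beta\ell_2$ sparsity regularization for nonlinear ill-posed problems
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
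\end{center}

\begin{quote}
{\bf Abstract.}
We characterize the convergence rate $O(\delta)$ of $\alpha\|\cdot\|_{\ell_1}-\beta\|\cdot\|_{\ell_2}$ regularization for a nonlinear equation $F(x)=y$, in the whole range $\alpha\ge\beta\ge0$. Ding and Han obtained this rate for $\alpha>\beta$ from a source condition together with the tangential cone condition. We show that, at a unique sparse solution of minimal penalty, either hypothesis suffices by itself. The case $\alpha=\beta$ is included under a boundedness condition that cannot be omitted. Both hypotheses force a certain critical cone to be trivial, and our main theorem removes this restriction as well. If $F'$ is locally Lipschitz continuous, a linear error bound that is stable under inexact minimization holds if and only if a source element exists and a curvature $\mu$ along the critical cone is positive. No injectivity of $F'$ is needed, not even on the support of the solution. If $\mu<0$, exact minimizers converge no faster than $\delta^{1/2}$. The sign of $\mu$ can depend on the constant in the parameter choice. In an explicit example with $\alpha=\kappa\delta$, the rate jumps from $\delta^{1/2}$ to $\delta$ as $\kappa$ crosses a threshold.
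\end{quote}

\section{Introduction}

The non-convex functional $\alpha\|\cdot\|_{\ell_1}-\beta\|\cdot\|_{\ell_2}$ is used in sparse recovery as a tractable substitute for the $\ell_0$ penalty, see \cite{DH19,DH23,DH24,HWY26,YLHX15}. The choice $\alpha=\beta$ performs best in the experiments of \cite{DH24}, but the convergence rates proved there exclude it. In this paper we determine when the regularized solutions converge at the rate $O(\delta)$, for all $\alpha\ge\beta\ge0$.

Let $Y$ be a real Hilbert space and let $F:\ell_2\to Y$ be weakly sequentially closed. We consider the equation
\begin{equation}\label{eq}
F(x)=\yd
\end{equation}
with data $y^\delta$ satisfying $\|y^\delta-\yd\|_Y\le\delta$. The norm of $\ell_p$ is written $\|\cdot\|_p$, and $e_i$ is the $i$th unit vector. A regularized solution $\xa$ is a minimizer of
\begin{equation}\label{tik}
\J(x)=\frac1q\|F(x)-y^\delta\|_Y^q+\alpha\R(x),\qquad
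\R(x)=\|x\|_1-\eta\|x\|_2 .
\end{equation}
Here $q\ge1$, $\alpha>0$, the ratio $\eta=\beta/\alpha\in[0,1]$ is fixed, and $\R=+\infty$ outside $\ell_1$. Note that $\R\ge0$. We call $x$ an \emph{$\varepsilon$-minimizer} if $\J(x)\le\inf\J+\varepsilon$. Throughout, $\xd\in\ell_1\setminus\{0\}$ is a solution of \eqref{eq} with support $I$. It is \emph{sparse} if $I$ is finite.

The closest earlier work is that of Ding and Han \cite{DH24}. They assume that $\eta<1$, that $\xd$ is sparse, and that
\begin{equation}\label{SC}
e_i=F'(\xd)^*v_i\quad\text{for some } v_i\in Y,\qquad i\in I.
\end{equation}
If $F'$ satisfies a Lipschitz condition with a sufficiently small constant, they obtain the rate $O(\delta^{1/2})$ in $\ell_2$ \cite[Theorem 3.5]{DH24}. If instead the tangential cone condition
\begin{equation}\label{TCC}
\|F(x)-F(\xd)-F'(\xd)(x-\xd)\|_Y\le\gamma_0\|F(x)-F(\xd)\|_Y
\end{equation}
holds with $\gamma_0<1/2$, they obtain $O(\delta)$ \cite[Theorem 3.11]{DH24}. The constants blow up as $\eta\to1$. For $\eta=1$ they assume that $F$ is coercive, which excludes linear ill-posed problems, and obtain weak convergence. Li and Ding \cite{LD25} prove the same two rates for the penalty $\|\cdot\|_1^2-\eta\|\cdot\|_2^2$, again for $\eta<1$. Recovery bounds for $\eta=1$ are known for linear problems in finite dimensions \cite{HWY26,YLHX15}.

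More is known for convex penalties. For linear $F$ and $\eta=0$, Grasmair, Haltmeier and Scherzer \cite{GHS11} characterized the linear rate by a source condition and a restricted injectivity condition. Flemming and Gerth \cite{FG18} showed that injectivity suffices when $\xd$ is sparse. For general convex penalties and linear problems in finite dimensions, the linear rate is studied through descent cones and sharp minima in \cite{CRPW12,FNT23} and characterized in \cite{NPV24}. For nonlinear $F$ and $\eta=0$, the rates in \cite{BH13,GHS08} rest on injectivity properties of $F'(\xd)$ and on structural conditions on the nonlinearity. Ito and Jin \cite{IJ11} proposed a second order optimality condition in place of such structural conditions, and derived the rate $O(\delta^{1/2})$ for the quadratic penalty.

We assume that $\xd$ is the unique solution of \eqref{eq} with minimal $\R$. This is implied by the inequalities behind both rates in \cite{DH24}. For $\eta=1$ we also need a boundedness condition, which is weaker than coercivity of $F$. Our results are as follows.

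\begin{enumerate}
\item Let $F$ be differentiable at $\xd$. If $\xd$ is sparse and the critical cone $\cC$ defined in \eqref{cone} is trivial, then the rate is $O(\delta)$ in $\ell_1$ for every $\eta\in[0,1]$ (Theorem \ref{thm:first}). Each of \eqref{SC} and \eqref{TCC} implies $\cC=\{0\}$ by itself. Thus the rate in \cite[Theorem 3.5]{DH24} improves to $O(\delta)$ with no smallness condition, and either hypothesis of \cite[Theorem 3.11]{DH24} can be deleted. Our condition is also necessary if the rate is required of all $x$ with $\J(x)\le\J(\xd)$ (Theorem \ref{thm:conv}).

\item Minimizers can converge linearly although $\cC\ne\{0\}$. By the converse just stated, this cannot be proved by the usual comparison of $\J(\xa)$ with $\J(\xd)$. Our main result, Theorem \ref{thm:main}, covers this case under the Lipschitz condition of \cite{DH24} with an arbitrary constant. For $\alpha=\kappa\delta^{q-1}$, $q>1$, it shows that all $\varepsilon$-minimizers with $\varepsilon\le\delta^q$ satisfy
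\[
\|x-\xd\|_1\le C\big(\delta+\sqrt{\varepsilon/\alpha}\,\big)
\]
if and only if a source element exists and an explicit number $\mu(\Lambda_\kappa)$ is positive. If $\mu(\Lambda_\kappa)<0$, even exact minimizers have worst-case error at least $c\,\delta^{1/2}$ along a sequence $\delta\to0$. To our knowledge this is new also for $\ell_1$ regularization.
\end{enumerate}

Section \ref{sec2} establishes existence and strong convergence, including the case $\alpha=\beta$. Sections \ref{sec3} and \ref{sec4} contain the first order and the second order theory. Section \ref{sec5} exhibits the threshold in $\kappa$. It also shows that, when $\mu(\Lambda_\kappa)=0$, the rate of exact minimizers is not determined by $F'(\xd)$ and $F''(\xd)$.

\section{Well-posedness of the regularization for $\alpha\ge\beta\ge0$}\label{sec2}

For $r>0$ let
\[
M(r)=\{x\in\ell_1\mid \|F(x)-\yd\|_Y\le r,\ \R(x)\le\R(\xd)+r\}.
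\]
For $S\subset\mathbb N$, the sequence $x_S$ agrees with $x$ on $S$ and vanishes elsewhere.

\begin{assumption}\label{as:base}
{\rm (i)} $\xd$ is the only solution $x$ of \eqref{eq} with $\R(x)\le\R(\xd)$.

{\rm (ii)} $M(r)$ is bounded in $\ell_2$ for some $r>0$.
\end{assumption}

Part (ii) is automatic if $\eta<1$, because $\R(x)\ge(1-\eta)\|x\|_1$. It also holds if $F$ is coercive.

\subsection{Existence and convergence}

For $\eta=1$ the Radon--Riesz property fails at the origin \cite[Example 2.10]{DH24}. It turns out to fail nowhere else. We use the function
\[
\psi(a,t)=a+t-\sqrt{a^2+t^2},\qquad a,t\ge0 .
\]
It is nonnegative, nondecreasing in both variables, and positive when $a,t>0$.

\begin{lemma}\label{lem:RR}
Let $x_n\rightharpoonup x$ in $\ell_2$ and let $\{\R(x_n)\}$ be bounded. Then $x\in\ell_1$ and $\liminf_n\R(x_n)\ge\R(x)$. If $x\ne0$ and $\limsup_n\R(x_n)\le\R(x)$, then $\|x_n-x\|_1\to0$.
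\end{lemma}

\begin{proof}
The sequence is bounded in $\ell_2$, hence in $\ell_1$, and $x\in\ell_1$ by Fatou's lemma. Put $t_n=\|x_n-x\|_1$. Since $\big||x_{n,i}|-|x_{n,i}-x_i|\big|\le|x_i|$, dominated convergence gives the Brezis--Lieb splitting $\|x_n\|_1=\|x\|_1+t_n+o(1)$. Weak convergence gives
\[
\|x_n\|_2^2=\|x\|_2^2+\|x_n-x\|_2^2+o(1)\le\|x\|_2^2+t_n^2+o(1).
\]
As $\eta\le1$, we obtain $\R(x_n)-\R(x)\ge\psi(\|x\|_2,t_n)+o(1)$. Both claims follow.
\end{proof}

\begin{theorem}[Existence and convergence]\label{thm:wp}
Let Assumption \ref{as:base} hold. Then
\begin{equation}\label{loc}
\lim_{r\to0}\ \sup_{x\in M(r)}\|x-\xd\|_1=0 .
\end{equation}
Moreover, let $r>0$. If $\delta$, $\alpha$ and $(\delta^q+\varepsilon)/\alpha$ are sufficiently small, where $\varepsilon\ge0$, then $\J$ has a minimizer, and every $x$ with $\J(x)\le\J(\xd)+\varepsilon$ satisfies $\|x-\xd\|_1\le r$.
\end{theorem}

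\begin{proof}
Let $x_n\in M(1/n)$. Every subsequence has a further subsequence that converges weakly to some $x$. Weak closedness gives $F(x)=\yd$, and Lemma \ref{lem:RR} gives $\R(x)\le\R(\xd)$. So $x=\xd\neq0$, and by Lemma \ref{lem:RR} the convergence holds in $\ell_1$. This proves \eqref{loc}.

If $\J(x)\le\J(\xd)+\varepsilon$, then
\[
\R(x)\le\R(\xd)+\frac{\delta^q+\varepsilon}{\alpha},\qquad
\|F(x)-y^\delta\|_Y^q\le\delta^q+q\varepsilon+q\alpha\R(\xd).
\]
So \eqref{loc} yields $\|x-\xd\|_1\le r$ for small parameters. In particular, there is a minimizing sequence for which $\{x_n\}$, $\{F(x_n)\}$ and $\{\R(x_n)\}$ are bounded. Along a subsequence, $x_n\rightharpoonup x$ and $F(x_n)\rightharpoonup F(x)$. By Lemma \ref{lem:RR}, $x$ is a minimizer.
\end{proof}

Conversely, \eqref{loc} clearly implies both parts of Assumption \ref{as:base}.

\subsection{The case $\alpha=\beta$}

The next result verifies Assumption \ref{as:base} for two classes of operators that need not be coercive.

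\begin{proposition}\label{prop:bdd}
{\rm (i)} Let $\xd$ be sparse, and suppose that $F(x_n)\to\yd$ implies $(x_n)_I\to\xd$. Then Assumption \ref{as:base} holds for every $\eta\in[0,1]$. This applies if \eqref{SC} holds and \eqref{TCC} holds on $\ell_2$, in particular to bounded linear operators satisfying \eqref{SC}.

{\rm (ii)} Let $\eta=1$, and let $F=A$ be bounded and linear with $Ae_j\ne0$ for all $j$ and $Ae_j/\|Ae_j\|_Y\rightharpoonup0$. Then part {\rm (i)} of Assumption \ref{as:base} implies part {\rm (ii)}.
\end{proposition}

\begin{proof}
(i) For $x\in\ell_1$ we have $\R(x)\ge\R(x_I)+\psi(\|x_I\|_2,\|x-x_I\|_1)$. If $x_n\in M(1/n)$, then $(x_n)_I\to\xd$, so this inequality forces $\|x_n-(x_n)_I\|_1\to0$. Hence \eqref{loc} holds. Under \eqref{SC} and \eqref{TCC} we have $|x_i-\xd_i|\le(1+\gamma_0)\|v_i\|_Y\|F(x)-\yd\|_Y$ for $i\in I$, which gives the last claim.

(ii) Suppose that $x_n\in M(1/n)$ and $\|x_n\|_2\to\infty$. Split off an entry of largest modulus, $x_n=t_ne_{j_n}+z_n$. From $2\|x\|_2\le\|x\|_1+\|x\|_\infty$ we get $\|z_n\|_1\le2\R(x_n)$. So $\{z_n\}$ is bounded in $\ell_1$, $|t_n|\to\infty$, and $\R(x_n)=\|z_n\|_1+o(1)$. The sequence $t_nAe_{j_n}=Ax_n-Az_n$ is bounded. Therefore $j_n\to\infty$ and $t_nAe_{j_n}\rightharpoonup0$. A weak cluster point $z$ of $\{z_n\}$ thus satisfies $Az=\yd$ and $\R(z)\le\|z\|_1\le\R(\xd)$. Uniqueness gives $z=\xd$, so $\|\xd\|_1\le\R(\xd)$. This contradicts $\xd\ne0$.
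\end{proof}

\begin{example}[Boundedness cannot be omitted]
Let $\eta=1$ and $Y=\ell_2$. Define a linear operator $F=A$ by $Ae_1=e_1$, $Ae_2=e_2$ and $Ae_j=2^{-j}(e_1+e_2+e_j/j)$ for $j\ge3$. It is compact and injective. Take $\xd=\yd=e_1+e_2$, $\delta=1/j$ and $y^\delta=\yd+e_j/j$. Then $\J(2^je_j)=0$ for every $\alpha$. So the regularized solutions diverge under every parameter choice.
\end{example}

\section{Convergence rate under a first order condition}\label{sec3}

From now on $F$ is Fr\'echet differentiable at $\xd$. We write
\[
A=F'(\xd),\qquad N(h)=F(\xd+h)-\yd-Ah,\qquad a=\|\xd\|_2,\qquad u=\xd/a,
\]
and $q^*=q/(q-1)$ if $q>1$. By dominated convergence, the one-sided derivative of $\R$ at $\xd$ in a direction $h\in\ell_1$ is
\[
d(h)=\sum_{i\in I}\xi_ih_i+\sum_{i\notin I}|h_i|,\qquad \xi_i=\operatorname{sign}(\xd_i)-\eta u_i .
\]
The functional $d$ is sublinear, and $|d(h)|\le\|h\|_1$ because $|\xi_i|=1-\eta|u_i|$. The \emph{critical cone} is
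\begin{equation}\label{cone}
\cC=\{h\in\ell_1\mid Ah=0,\ d(h)\le0\}.
\end{equation}
If $\xd$ is sparse, $h\in\ell_1$ and $\|h\|_2\le\min_{i\in I}|\xd_i|$, then
\begin{equation}\label{exp}
\R(\xd+h)-\R(\xd)=d(h)-\eta\,b(h),\qquad b(h):=\|\xd+h\|_2-a-\langle u,h\rangle .
\end{equation}
Here $0\le b(h)\le\|h\|_2^2/(2a)$, by the Cauchy--Schwarz inequality and $2a\|\xd+h\|_2\le a^2+\|\xd+h\|_2^2$.

\subsection{Convergence rate $O(\delta)$}

The following is a linearized form of the descent cone and sharpness conditions used for convex linear problems in \cite{CRPW12,FNT23}.

\begin{assumption}\label{as:first}
$\xd$ is sparse and $\cC=\{0\}$.
\end{assumption}

\begin{proposition}\label{prop:suff}
Let $\xd$ be sparse and let Assumption \ref{as:base} {\rm (i)} hold. Each of the following conditions implies Assumption \ref{as:first}:

{\rm (i)} the source condition \eqref{SC};

{\rm (ii)} the condition \eqref{TCC} with some $\gamma_0<1$ in some neighborhood of $\xd$;

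{\rm (iii)} injectivity of $A$ on $\ell_1$.
\end{proposition}

\begin{proof}
Let $h\in\cC$. In case (i), $h_i=\langle v_i,Ah\rangle=0$ for $i\in I$, so $\|h\|_1=d(h)\le0$. In case (ii), $Ah=0$ and \eqref{TCC} give $F(\xd+th)=\yd$ for small $t>0$, while $\R(\xd+th)\le\R(\xd)$ by \eqref{exp}. Uniqueness gives $h=0$. Case (iii) is immediate.
\end{proof}

\begin{lemma}\label{lem:VI}
Under Assumption \ref{as:first} there are $c,K,r>0$ such that
\begin{equation}\label{VI}
c\|x-\xd\|_1\le\R(x)-\R(\xd)+K\|F(x)-\yd\|_Y
\end{equation}
for all $x\in\ell_1$ with $\|x-\xd\|_2\le r$.
\end{lemma}

\begin{proof}
We first show that, for some $c,K>0$,
\begin{equation}\label{linVI}
2c\|h\|_1\le d(h)+K\|Ah\|_Y,\qquad h\in\ell_1 .
\end{equation}
Otherwise there are $h_n$ with $\|h_n\|_1=1$ and $d(h_n)+n\|Ah_n\|_Y<1/n$. Since $d(h_n)\ge-1$, we have $Ah_n\to0$. Along a subsequence, $h_n\rightharpoonup h$ in $\ell_2$, and $Ah=0$. As $I$ is finite, Fatou's lemma gives $h\in\ell_1$ and $d(h)\le0$. Hence $h=0$. But then $(h_n)_I\to0$ and $d(h_n)\to1$, a contradiction.

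Now let $h=x-\xd$. By \eqref{exp} and \eqref{linVI}, the right-hand side of \eqref{VI} is at least $2c\|h\|_1-b(h)-K\|N(h)\|_Y$. The last two terms are $o(\|h\|_2)$, and $\|h\|_2\le\|h\|_1$.
\end{proof}

The step from such an inequality to an error estimate is standard \cite{DH24,GHS08,HKPS07}. We record it in a form that also serves Section \ref{sec4}.

\begin{lemma}\label{lem:std}
Suppose that $\J(x)\le\J(\xd)+\varepsilon$ and $0\le\Phi\le\R(x)-\R(\xd)+K\|F(x)-\yd\|_Y$. Put $\Delta=\|F(x)-y^\delta\|_Y$. Then
\begin{align*}
\alpha\Phi+(1-K\alpha)\Delta&\le\varepsilon+(1+K\alpha)\delta &&\text{if } q=1,\\
\alpha\Phi+\frac{\Delta^q}{2q}&\le\varepsilon+\frac{\delta^q}{q}+K\alpha\delta+\frac{2^{q^*-1}}{q^*}(K\alpha)^{q^*} &&\text{if } q>1 .
\end{align*}
\end{lemma}

\begin{proof}
The hypotheses give $\alpha\Phi+\Delta^q/q\le\varepsilon+\delta^q/q+K\alpha(\Delta+\delta)$. For $q>1$, apply Young's inequality to the product $(2^{1/q}K\alpha)(2^{-1/q}\Delta)$.
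\end{proof}

\begin{theorem}\label{thm:first}
Let $0\le\eta\le1$, let Assumptions \ref{as:base} and \ref{as:first} hold, and let $c,K$ be as in Lemma \ref{lem:VI}. If $\delta$, $\alpha$ and $\delta^q/\alpha$ are sufficiently small, then $\xa$ exists, and every $x$ with $\J(x)\le\J(\xd)$ satisfies the following estimates.

1. If $q=1$ and $K\alpha\le1$, then
\[
\|x-\xd\|_1\le\frac{(1+K\alpha)\delta}{c\alpha}.
\]

2. If $q>1$, then
\[
\|x-\xd\|_1\le\frac1c\left[\frac{\delta^q}{q\alpha}+K\delta+\frac{2^{q^*-1}K^{q^*}}{q^*}\,\alpha^{\frac1{q-1}}\right].
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:wp}, a minimizer exists and $x$ lies in the ball on which \eqref{VI} holds. Apply Lemma \ref{lem:std} with $\varepsilon=0$ and $\Phi=c\|x-\xd\|_1$.
\end{proof}

\begin{remark}[A-priori parameter choice]
We obtain $\|\xa-\xd\|_1=O(\delta)$ if $q>1$ and $\alpha\sim\delta^{q-1}$. The same is true if $q=1$ and $\alpha$ is fixed and sufficiently small.
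\end{remark}

\begin{theorem}[Discrepancy principle]\label{thm:dp1}
Let Assumptions \ref{as:base} and \ref{as:first} hold and let $\tau\ge1$. If $\delta$ is sufficiently small and a minimizer satisfies $\delta\le\|F(\xa)-y^\delta\|_Y\le\tau\delta$, then
\[
\|\xa-\xd\|_1\le\frac{K(\tau+1)}{c}\,\delta .
\]
\end{theorem}

\begin{proof}
The inequality $\J(\xa)\le\J(\xd)$ gives $\R(\xa)\le\R(\xd)$. So $\xa\in M((\tau+1)\delta)$, and by \eqref{loc} we may apply \eqref{VI}.
\end{proof}

\begin{remark}
Under \eqref{SC} we have $d(h)\ge\|h\|_1-2\|h_I\|_1\ge\|h\|_1-2\sum_{i\in I}\|v_i\|_Y\|Ah\|_Y$. So we can take $c=1/2$ and $K=2\sum_{i\in I}\|v_i\|_Y$. These constants depend neither on $\eta$ nor on the nonlinearity of $F$, which only affect how small the parameters must be.
\end{remark}

\subsection{Necessity of the conditions}

We call the members of the closed convex set
\[
\Lambda=\{\omega\in Y\mid (A^*\omega)_i=\xi_i\ \text{for } i\in I,\ \ |(A^*\omega)_i|\le1\ \text{for } i\notin I\}
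\]
\emph{source elements}. Equivalently, $\omega\in\Lambda$ if and only if $\langle\omega,Ah\rangle\le d(h)$ for all $h\in\ell_1$. If $\Lambda\ne\emptyset$, then $\xd$ is sparse: otherwise $|\xi_i|\to1$ along $I$, whereas $A^*\omega\in\ell_2$.

For linear $F$ and $\eta=0$ the necessity of a source element goes back to \cite{GHS11}. Our proof links the residual to the minimal value of the Tikhonov functional, an idea used for convex linear problems by Miller \cite{M21}.

\begin{proposition}\label{prop:nec}
Let Assumption \ref{as:base} hold, $q>1$ and $y^\delta=\yd$. Suppose that for every small $\alpha$ some minimizer $x_\alpha$ satisfies $\|x_\alpha-\xd\|_2\le C\alpha^{1/(q-1)}$. Then $\Lambda\neq\emptyset$, and hence $\xd$ is sparse.
\end{proposition}

\begin{proof}
Let
\[
V(\alpha)=\min_x\Big\{\frac1{q\alpha}\|F(x)-\yd\|_Y^q+\R(x)-\R(\xd)\Big\}.
\]
Since $\R(x_\alpha)-\R(\xd)\le V(\alpha)\le0$, Theorem \ref{thm:wp} gives $V(\alpha)\to0$ as $\alpha\to0$. Inserting $x_\alpha$ and using differentiability at $\xd$, we find
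\[
V(\alpha/2)\le V(\alpha)+\frac1{q\alpha}\|F(x_\alpha)-\yd\|_Y^q\le V(\alpha)+C_1\alpha^{1/(q-1)} .
\]
Summation over $\alpha,\alpha/2,\alpha/4,\dots$ yields $V(\alpha)\ge-C_2\alpha^{1/(q-1)}$. Insert $x=\xd+th$ with $h\in\ell_1$ and $t=\alpha^{1/(q-1)}$, divide by $t$, and let $t\to0$. This gives $\|Ah\|_Y^q/q+d(h)\ge-C_2$. By scaling $h$, we get $d(h)\ge-K\|Ah\|_Y$ with $K=C_2+1/q$.

It follows that $\varphi(y)=\inf_{h\in\ell_1}\{d(h)+K\|y-Ah\|_Y\}$ is a sublinear functional on $Y$ with $|\varphi(y)|\le K\|y\|_Y$. By the Hahn--Banach theorem there is $\omega\in Y$ with $\langle\omega,\cdot\rangle\le\varphi$. Then $\langle\omega,Ah\rangle\le\varphi(Ah)\le d(h)$, so $\omega\in\Lambda$.
\end{proof}

\begin{theorem}[Converse]\label{thm:conv}
Let Assumption \ref{as:base} hold, $q>1$, $\kappa>0$ and $\alpha=\kappa\delta^{q-1}$. Suppose that, for all small $\delta$ and all data, $\J(x)\le\J(\xd)$ implies $\|x-\xd\|_2\le C\delta$. Then Assumption \ref{as:first} holds.
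\end{theorem}

\begin{proof}
By Proposition \ref{prop:nec}, $\xd$ is sparse. Let $h\in\cC$, $x=\xd+\delta h$ and $y^\delta=F(x)$. These data are admissible for small $\delta$, because $\|y^\delta-\yd\|_Y=o(\delta)$. By \eqref{exp}, $\J(x)=\alpha\R(x)\le\J(\xd)$. Hence $\|h\|_2\le C$. A bounded cone is trivial.
\end{proof}

\section{Convergence rate under a second order condition}\label{sec4}

We now allow $\cC\ne\{0\}$. Then no inequality of the form \eqref{VI} holds, as one sees by inserting $x=\xd+th$ with $h\in\cC$. Throughout this section $q>1$.

\begin{assumption}\label{as:lip}
$F$ is Fr\'echet differentiable in some ball around $\xd$, and there is $\gamma>0$ such that $\|F'(x)-F'(\xd)\|_{L(\ell_2,Y)}\le\gamma\|x-\xd\|_2$ in that ball.
\end{assumption}

For the parameter choice $\alpha=\kappa\delta^{q-1}$ it is convenient to put
\begin{equation}\label{scale}
\sigma=\alpha^{1/(q-1)},\qquad\rho=\kappa^{-1/(q-1)} .
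\end{equation}
Then $\delta=\rho\sigma$, and the admissible data are $y^\delta=\yd+\sigma z$ with $\|z\|_Y\le\rho$.

\subsection{Source elements and curvature}

In this subsection Assumption \ref{as:lip} holds and $\Lambda\ne\emptyset$, so $\xd$ is sparse. Each $z\in Y$ selects one source element,
\[
P(z)=\arg\min_{\omega\in\Lambda}\Big\{\frac1{q^*}\|\omega\|_Y^{q^*}-\langle\omega,z\rangle\Big\}.
\]
The minimizer exists and is unique, since the objective is continuous, coercive and strictly convex. For $q=2$, $P$ is the metric projection onto $\Lambda$. The element $\od=P(0)$ is the source element of minimal norm. The source elements selected by admissible data form the set
\[
\Lambda_\kappa=\{P(z)\mid\|z\|_Y\le\rho\},
\]
which shrinks as $\kappa$ grows. It is bounded, because comparison with $\od$ gives
\begin{equation}\label{ombound}
\|\omega\|_Y^{q^*}-\|\od\|_Y^{q^*}\le2q^*\rho\|\omega\|_Y,\qquad\omega\in\Lambda_\kappa .
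\end{equation}

For $\omega\in\Lambda$ define
\begin{align*}
L_\omega(x)&=\R(x)-\R(\xd)-\langle\omega,F(x)-\yd\rangle,\\
g_\omega(h)&=d(h)-\langle\omega,Ah\rangle=\sum_{i\notin I}\big(|h_i|-(A^*\omega)_ih_i\big),\\
Q_\omega(h)&=-\langle\omega,N(h)\rangle-\eta\,b(h).
\end{align*}
The functional $g_\omega$ is sublinear and nonnegative, and it vanishes on $\cC$. Since $A^*\od\in\ell_2$, the set $S=I\cup\{i\mid|(A^*\od)_i|=1\}$ is finite and $m=1-\sup_{i\notin S}|(A^*\od)_i|$ is positive. Thus
\begin{equation}\label{tail}
m\|h-h_S\|_1\le g_{\od}(h)=g_\omega(h)+\langle\omega-\od,Ah\rangle,\qquad h\in\ell_1,\ \omega\in\Lambda .
\end{equation}
The first inequality is the tail estimate of \cite{GHS08}. It shows in particular that $\cC$ is finite dimensional.

For a nonempty bounded set $W\subset\Lambda$ we define the \emph{curvature}
\begin{equation}\label{mu}
\mu(W)=\liminf_{k\in\cC\setminus\{0\},\ k\to0}\ \inf_{\omega\in W}\frac{Q_\omega(k)}{\|k\|_2^2},
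\end{equation}
with $\mu(W)=+\infty$ if $\cC=\{0\}$. If $F$ is twice Fr\'echet differentiable at $\xd$, Taylor expansion of $N$ and $b$ gives
\begin{equation}\label{mu2}
\mu(W)=-\frac12\sup\Big\{\langle\omega,F''(\xd)(k,k)\rangle+\frac\eta a\big(1-\langle u,k\rangle^2\big)\ \Big|\ \omega\in W,\ k\in\cC,\ \|k\|_2=1\Big\}.
\end{equation}

Fix $0<r_0<\min_{i\in I}|\xd_i|$ smaller than the radius in Assumption \ref{as:lip}. For $\|h\|_2\le r_0$ we have $\|N'(h)\|\le\gamma\|h\|_2$ and $\|\nabla b(h)\|_2\le2\|h\|_2/a$. Put $\Gamma=\gamma\sup_{\omega\in W}\|\omega\|_Y+2/a$. For $\omega\in W$ and $h,k\in\ell_1$ with $\|h\|_2,\|k\|_2\le r_0$, the mean value inequality and \eqref{exp} give
\begin{gather}
|Q_\omega(h)-Q_\omega(k)|\le\Gamma\max\{\|h\|_2,\|k\|_2\}\,\|h-k\|_2,\label{Qlip}\\
L_\omega(\xd+h)=g_\omega(h)+Q_\omega(h)\ge-\Gamma\|h\|_2^2 .\label{Lsplit}
\end{gather}
In particular, $|\mu(W)|\le\Gamma$ if $\cC\ne\{0\}$.

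For $q=2$, the functional $\J/\alpha$ is, up to a constant, the augmented Lagrangian of the problem $\min\{\R(x)\mid F(x)=\yd\}$ with multiplier $z$. The next lemma adapts the quadratic growth argument for smooth finite dimensional programs, see \cite{FS12} and the related stability results in \cite{HG99}. In our setting $z$ is noise and need not be close to $\Lambda$. Lemmas \ref{lem:dec} and \ref{lem:E} deal with this.

\begin{lemma}\label{lem:growth}
If $\mu(W)>0$, there are $c,K,K',r>0$ such that, for $\omega\in W$ and $\|x-\xd\|_1\le r$,
\begin{align}
c\|x-\xd\|_1^2&\le L_\omega(x)+K\|F(x)-\yd\|_Y^2,\label{growth}\\
c\|x-\xd\|_1^2&\le\R(x)-\R(\xd)+K'\|F(x)-\yd\|_Y .\label{VI2}
\end{align}
\end{lemma}

\begin{proof}
Suppose that \eqref{growth} fails for all $c,K,r$. By \eqref{Lsplit}, there are $\omega_n\in W$ and $x_n=\xd+t_nh_n$ with $\|h_n\|_1=1$, $0<t_n\to0$ and
\begin{equation}\label{contra}
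t_ng_{\omega_n}(h_n)+Q_{\omega_n}(t_nh_n)+n\|F(x_n)-\yd\|_Y^2<t_n^2/n .
\end{equation}
The first and third terms are nonnegative, and the second is at least $-\Gamma t_n^2$. Hence $g_{\omega_n}(h_n)\to0$ and $\|F(x_n)-\yd\|_Y=o(t_n)$. The latter gives $Ah_n\to0$, and so $d(h_n)\to0$. By \eqref{tail}, $\|h_n-(h_n)_S\|_1\to0$. A subsequence of $\{h_n\}$ therefore converges in $\ell_1$ to some $h\in\cC$ with $\|h\|_1=1$. By \eqref{Qlip} and \eqref{contra},
\[
Q_{\omega_n}(t_nh)\le Q_{\omega_n}(t_nh_n)+\Gamma t_n^2\|h_n-h\|_2\le o(t_n^2).
\]
This contradicts $\mu(W)>0$.

Finally, decrease $r$ so that $\|F(x)-\yd\|_Y\le1$. Then \eqref{growth} implies \eqref{VI2} with $K'=K+\sup_{\omega\in W}\|\omega\|_Y$.
\end{proof}

Next we solve the linearized problem, with a bound that is uniform in the data.

\begin{lemma}\label{lem:dec}
Given $\rho$, there is $C$ with the following property. Let $\|z\|_Y\le\rho$, $\omega=P(z)$ and $p=\|\omega\|_Y^{q^*-2}\omega$, with $p=0$ if $\omega=0$. Then there is $\bar h\in\ell_1$ such that
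\[
z=p+A\bar h,\qquad g_\omega(\bar h)=0,\qquad\|p\|_Y+\|\bar h\|_1\le C .
\]
\end{lemma}

\begin{proof}
The bound on $p$ follows from \eqref{ombound}. The optimality condition for $\omega$ reads
\begin{equation}\label{opt}
\langle z-p,\omega'-\omega\rangle\le0,\qquad\omega'\in\Lambda .
\end{equation}
Let $\zeta=A^*\omega\in\ell_2$. The set $I'=\{i\notin I\mid|\zeta_i|=1\}$ is finite, and $\sup_{i\notin I\cup I'}|\zeta_i|<1$. Let $G\subset Y$ be the convex cone generated by $\pm Ae_i$ $(i\in I)$ and $\zeta_iAe_i$ $(i\in I')$. It is finitely generated, hence closed. If $w$ lies in the polar cone of $G$, then $(A^*w)_i=0$ on $I$ and $\zeta_i(A^*w)_i\le0$ on $I'$. So $\omega+tw\in\Lambda$ for small $t>0$, and \eqref{opt} gives $\langle z-p,w\rangle\le0$. By the bipolar theorem, $z-p\in G$. That is, $z-p=Ah$ for some $h$ supported in $I\cup I'$ with $\zeta_ih_i\ge0$ on $I'$. Every vector with these support and sign properties satisfies $g_\omega=0$.

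It remains to control the norm. By \eqref{tail}, $m\|h-h_S\|_1\le\langle\omega-\od,z-p\rangle$, which is bounded uniformly in $z$. Hence $Ah_S=z-p-A(h-h_S)$ is uniformly bounded too. This vector is a nonnegative combination of the vectors $\operatorname{sign}(h_i)Ae_i$ with $i\in S$ and $h_i\ne0$. By Carath\'eodory's theorem for cones, it is a nonnegative combination of a linearly independent subfamily. So $Ah_S=Ah'$, where $h'$ is supported in a subset of $S$ on which the vectors $Ae_i$ are linearly independent, and each nonzero $h'_i$ has the sign of $h_i$. The set $S$ is finite and independent of $z$, so $\|h'\|_1\le C\|Ah'\|_Y$ with a uniform constant. Take $\bar h=h'+h-h_S$.
\end{proof}

We will compare the regularized solution with the points $\xd+\sigma\bar h+k$, $k\in\cC$, in place of $\xd$. Put $s=\min\{q,2\}>1$.

\begin{lemma}\label{lem:E}
Given $\rho$, there are $C,\sigma_0>0$ with the following property. Let $\sigma\le\sigma_0$, $\alpha=\sigma^{q-1}$ and $y^\delta=\yd+\sigma z$ with $\|z\|_Y\le\rho$. Let $\omega$ and $\bar h$ be as in Lemma \ref{lem:dec}. Then there is a functional $E$, differing from $\J/\alpha$ by a constant, such that $E\ge L_\omega$ and
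\begin{equation}\label{upper}
E(\xd+\sigma\bar h+k)\le Q_\omega(k)+C\sigma(\sigma+t)+C\sigma^{1-s}(\sigma+t)^{2s}
\end{equation}
for all $k\in\cC$ with $t:=\|k\|_2\le\sqrt\sigma$.
\end{lemma}

\begin{proof}
The gradient of the convex function $\|\cdot\|_Y^q/q$ equals $\omega$ at $p$, and it is H\"older continuous with exponent $s-1$ on bounded sets. Hence
\[
D(w):=\frac1q\|p+w\|_Y^q-\frac1q\|p\|_Y^q-\langle\omega,w\rangle
\]
is nonnegative, and $D(w)\le C\|w\|_Y^s$ for $w$ in a bounded set, uniformly in $z$. Put $w(x)=A\bar h-(F(x)-\yd)/\sigma$. Then $y^\delta-F(x)=\sigma(p+w(x))$, so
\[
\frac{\J(x)}\alpha=\frac\sigma q\|p+w(x)\|_Y^q+\R(x)
=\sigma D(w(x))+L_\omega(x)+\Big[\frac\sigma q\|p\|_Y^q+\sigma\langle\omega,A\bar h\rangle+\R(\xd)\Big].
\]
Define $E(x)=\sigma D(w(x))+L_\omega(x)$. Clearly $E\ge L_\omega$.

Now let $h=\sigma\bar h+k$ and $x=\xd+h$. Then $\|h\|_2\le C(\sigma+t)\le r_0$ for small $\sigma$, and $g_\omega(h)=0$ by sublinearity. By \eqref{Lsplit} and \eqref{Qlip},
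\[
L_\omega(x)=Q_\omega(h)\le Q_\omega(k)+C\sigma(\sigma+t).
\]
Since $Ak=0$, we have $w(x)=-N(h)/\sigma$. So $\|w(x)\|_Y\le C(\sigma+t)^2/\sigma$, which is bounded because $t\le\sqrt\sigma$. The bound on $D$ gives \eqref{upper}.
\end{proof}

\subsection{Convergence rates $O(\delta)$ and $O(\delta^{1/2})$}

\begin{theorem}\label{thm:main}
Let $0\le\eta\le1$ and let Assumptions \ref{as:base} and \ref{as:lip} hold. Let $q>1$, $\kappa>0$ and $\alpha=\kappa\delta^{q-1}$.

1. The following statements are equivalent.
\begin{itemize}
\item[{\rm (a)}] $\Lambda\ne\emptyset$ and $\mu(\Lambda_\kappa)>0$.
\item[{\rm (b)}] There is $C$ such that, for all sufficiently small $\delta$, all data $y^\delta$ and all $0\le\varepsilon\le\delta^q$, every $\varepsilon$-minimizer $x$ satisfies
\[
\|x-\xd\|_1\le C\big(\delta+\sqrt{\varepsilon/\alpha}\,\big).
\]
\item[{\rm (c)}] Statement {\rm (b)} holds with $\|x-\xd\|_2$ in place of $\|x-\xd\|_1$.
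\end{itemize}
In particular, {\rm (a)} implies $\|\xa-\xd\|_1=O(\delta)$.

2. If $\Lambda\neq\emptyset$ and $\mu(\Lambda_\kappa)<0$, there are $c>0$, noise levels $\delta_n\to0$ and data $y^{\delta_n}$ for which every minimizer $x$ satisfies $\|x-\xd\|_2\ge c\,\delta_n^{1/2}$. If $F$ is twice Fr\'echet differentiable at $\xd$, such data exist for every small $\delta$.

3. If $\mu(\{\omega\})>0$ for at least one $\omega\in\Lambda$, then $\|\xa-\xd\|_1=O(\delta^{1/2})$.
\end{theorem}

\begin{proof}
We use the notation \eqref{scale}. By Theorem \ref{thm:wp}, minimizers exist for small $\delta$, and all $\varepsilon$-minimizers with $\varepsilon\le\delta^q$ tend to $\xd$ in $\ell_1$, uniformly in the data. So the local inequalities above apply to them.

\emph{Part 3.} Apply Lemma \ref{lem:growth} with $W=\{\omega\}$. By \eqref{VI2}, Lemma \ref{lem:std} applies with $\Phi=c\|\xa-\xd\|_1^2$. It gives $\alpha\Phi\le C\delta^q$, that is, $\Phi=O(\delta)$.

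\emph{Part 1, {\rm (a)}$\Rightarrow${\rm (b)}.} Let $x$ be an $\varepsilon$-minimizer for $y^\delta=\yd+\sigma z$, and let $\omega=P(z)$. Apply Lemma \ref{lem:growth} with $W=\Lambda_\kappa$. Inequality \eqref{VI2} and Lemma \ref{lem:std} give $\|F(x)-\yd\|_Y\le C\delta$. Lemma \ref{lem:E} with $k=0$ gives
\[
L_\omega(x)\le E(x)\le E(\xd+\sigma\bar h)+\varepsilon/\alpha\le C\sigma^2+\varepsilon/\alpha .
\]
Inserting both bounds in \eqref{growth}, we obtain $c\|x-\xd\|_1^2\le C\delta^2+\varepsilon/\alpha$.

The implication (b)$\Rightarrow$(c) is trivial.

\emph{Part 1, {\rm (c)}$\Rightarrow${\rm (a)}.} Proposition \ref{prop:nec} gives $\Lambda\ne\emptyset$. Suppose that $\mu:=\mu(\Lambda_\kappa)\le0$. By \eqref{mu} there are $z_n$ with $\|z_n\|_Y\le\rho$ and $k_n\in\cC\setminus\{0\}$ such that
\begin{equation}\label{seq}
t_n:=\|k_n\|_2\to0,\qquad Q_{\omega_n}(k_n)/t_n^2\to\mu,\qquad\text{where }\omega_n=P(z_n).
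\end{equation}
Fix $T\ge1$ and put $\sigma_n=t_n/T$, so that $t_n\le\sqrt{\sigma_n}$ for large $n$. Consider the data $\yd+\sigma_nz_n$, with $\delta_n=\rho\sigma_n$ and $\alpha_n=\sigma_n^{q-1}$. Let $\bar h_n$ and $E_n$ be given by Lemmas \ref{lem:dec} and \ref{lem:E}, and let
\[
x_n=\xd+\sigma_n\bar h_n+k_n .
\]
In what follows the constants do not depend on $T$, and $n$ is large depending on $T$. The last term of \eqref{upper} is $C(1+T)^{2s}\sigma_n^{1+s}=o(\sigma_n^2)$. Since $\mu\le0$, we get $E_n(x_n)\le C_1T\sigma_n^2$. By (c) with $\varepsilon=0$, an exact minimizer lies within $O(\sigma_n)$ of $\xd$ in $\ell_2$. So $E_n\ge L_{\omega_n}$ and \eqref{Lsplit} give $\min E_n\ge-C_2\sigma_n^2$.

Thus $x_n$ is an $\varepsilon_n$-minimizer with $\varepsilon_n=(C_1+C_2)T\alpha_n\sigma_n^2$, and $\varepsilon_n\le\delta_n^q$ for large $n$. Applying (c) to $x_n$ and using the bound on $\bar h_n$, we find
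\[
(T-C_3)\sigma_n\le\|x_n-\xd\|_2\le C_4\sqrt T\,\sigma_n .
\]
This is false for large $T$. Hence $\mu>0$.

\emph{Part 2.} Take sequences as in \eqref{seq}, now with $\mu<0$. Fix $\theta\in(0,1]$, put $\sigma_n=t_n^2/\theta$, and define the data, $E_n$ and $x_n$ as before. Since $t_n=\sqrt{\theta\sigma_n}$, inequality \eqref{upper} gives
\[
E_n(x_n)\le\sigma_n\big(\mu\theta+C\theta^s+o(1)\big).
\]
As $s>1$, we can fix $\theta$ so small that $E_n(x_n)\le\mu\theta\sigma_n/2$ for large $n$. By \eqref{Lsplit}, every minimizer $x$ then satisfies
\[
-\Gamma\|x-\xd\|_2^2\le L_{\omega_n}(x)\le E_n(x)\le\mu\theta\sigma_n/2 .
\]
This is the asserted lower bound. If $F$ is twice differentiable at $\xd$, then \eqref{mu2} provides a fixed $z$ with $\|z\|_Y\le\rho$ and a unit vector $k\in\cC$ such that $Q_{P(z)}(tk)/t^2$ has a negative limit as $t\downarrow0$. The same argument, with this limit in place of $\mu$ and $\sqrt{\theta\sigma}\,k$ in place of $k_n$, then works for every small $\sigma$.
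\end{proof}

For exact minimizers, Proposition \ref{prop:nec} and Theorem \ref{thm:main} give the following picture. The rate $O(\delta)$, uniformly in the data, implies $\Lambda\ne\emptyset$ and $\mu(\Lambda_\kappa)\ge0$. It is implied by $\Lambda\neq\emptyset$ and $\mu(\Lambda_\kappa)>0$.

\begin{remark}[A-priori parameter choice]
For large $\kappa$ it is enough to test the source element of minimal norm. By \eqref{ombound}, $\sup_{\omega\in\Lambda_\kappa}\|\omega\|_Y\to\|\od\|_Y$ as $\kappa\to\infty$. For $\omega\in\Lambda$ and small $k$ we have
\[
\|\omega-\od\|_Y^2\le\|\omega\|_Y^2-\|\od\|_Y^2,\qquad
|Q_\omega(k)-Q_{\od}(k)|\le\gamma\|\omega-\od\|_Y\|k\|_2^2 .
\]
So $\mu(\Lambda_\kappa)$ increases to $\mu(\{\od\})$ as $\kappa\to\infty$. If $\mu(\{\od\})>0$, the rate is therefore $O(\delta)$ for all large $\kappa$ and $O(\delta^{1/2})$ for every $\kappa$. If $\mu(\{\od\})<0$, no $\kappa$ gives the rate $o(\delta^{1/2})$.
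\end{remark}

\begin{theorem}[Discrepancy principle]
Let Assumptions \ref{as:base} and \ref{as:lip} hold, $q>1$, $\Lambda\ne\emptyset$, and $\mu(\Lambda_\kappa)>0$ for all $\kappa>0$. Let $1<\tau_1\le\tau_2$. There is $C$ such that, for small $\delta$, every minimizer with $\tau_1\delta\le\|F(\xa)-y^\delta\|_Y\le\tau_2\delta$ satisfies $\|\xa-\xd\|_1\le C\delta$.
\end{theorem}

\begin{proof}
Write $x=\xa$. We first bound $\alpha$ from below, as in \cite{HM12}. Comparison with $\xd$ gives
\[
(\tau_1^q-1)\delta^q/q\le\alpha\big(\R(\xd)-\R(x)\big).
\]
Hence $\R(\xd)>0$ and $x\in M((\tau_2+1)\delta)$. By \eqref{loc} and \eqref{VI2} with $W=\{\od\}$, we have $\R(\xd)-\R(x)\le C_1\delta$. So $\alpha\ge\kappa\delta^{q-1}$ with $\kappa=(\tau_1^q-1)/(qC_1)$.

Next let $\tilde x=(1-t)\xd$ with $t=(C_1+1)\delta/\R(\xd)$. Then $\R(\tilde x)\le\R(x)-\delta$, and $\J(x)\le\J(\tilde x)$ gives $\alpha\delta\le\|F(\tilde x)-y^\delta\|_Y^q/q\le C_2\delta^q$. Thus $\delta'=(\alpha/\kappa)^{1/(q-1)}$ satisfies $\delta\le\delta'\le C_3\delta$. Apply Theorem \ref{thm:main} with the noise level $\delta'$.
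\end{proof}

\section{Examples}\label{sec5}

In both examples $q=2$, $Y=\ell_2$, $\yd=0$ and $\xd=e_1+e_2$. We abbreviate $t=x_1-x_2$.

\begin{example}[A threshold in the parameter choice]\label{ex:thr}
Let $0\le\eta\le1$ and
\[
F(x)=\Big(x_1+x_2-2-t^2,\ t^2,\ \frac{x_3}3,\ \frac{x_4}4,\ \dots\Big).
\]
This operator is compact and weakly sequentially continuous, and it satisfies Assumption \ref{as:lip}. Assumption \ref{as:base} holds by Proposition \ref{prop:bdd} (i). We have $Ah=(h_1+h_2,0,h_3/3,h_4/4,\dots)$, so
\[
\cC=\operatorname{span}\{e_1-e_2\},\qquad
\Lambda=\{\omega\in\ell_2\mid\omega_1=1-\eta/\sqrt2,\ |\omega_j|\le j\ \text{for } j\ge3\}.
\]
Thus $A$ is not injective on the vectors supported in $I$. By Proposition \ref{prop:suff}, both \eqref{SC} and \eqref{TCC} with $\gamma_0<1$ fail.

For $k\in\cC$ we have $N(k)=2\|k\|_2^2(e_2-e_1)$ and $b(k)=\|k\|_2^2/(2\sqrt2)+O(\|k\|_2^4)$. Hence
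\[
\lim_{k\to0}\frac{Q_\omega(k)}{\|k\|_2^2}=2\Big(\frac1{\kappa_*}-\omega_2\Big),\qquad
\kappa_*:=\Big(1-\frac{5\eta}{4\sqrt2}\Big)^{-1}\in[1,\infty).
\]
The projection $P$ leaves the second coordinate unchanged, and $\rho=1/\kappa$. Therefore
\[
\mu(\Lambda_\kappa)=2\Big(\frac1{\kappa_*}-\frac1\kappa\Big),\qquad\mu(\{\od\})=\frac2{\kappa_*}>0 .
\]
Let $\alpha=\kappa\delta$. By Theorem \ref{thm:main}, the worst-case error of the minimizers is $O(\delta)$ if $\kappa>\kappa_*$. It is of exact order $\delta^{1/2}$ if $\kappa<\kappa_*$.
\end{example}

\begin{example}[The borderline case]
Let $\eta=0$ and $\alpha=\delta$ in Example \ref{ex:thr}, so that $\mu(\Lambda_1)=0$. For small $\delta$ all minimizers lie near $\xd$. There, with $w=x_1+x_2-2-t^2$,
\[
\J(x)=\frac12(w-y_1^\delta)^2+\delta(w+2)+\frac12(t^2-y_2^\delta)^2+\delta t^2
+\sum_{j\ge3}\Big[\frac12\Big(\frac{x_j}j-y_j^\delta\Big)^2+\delta|x_j|\Big].
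\]
Since $|y_j^\delta|\le\delta$, the minimizer has $w=y_1^\delta-\delta$, $t=0$ and $x_j=0$ for $j\ge3$. Its error is at most $2\delta$.

Now replace the second component of $F$ by $\phi(t)=t^2+|t|^{2+\nu}$, where $0<\nu<1$. Assumptions \ref{as:base} and \ref{as:lip} still hold, and $F'(\xd)$ and $F''(\xd)$ are unchanged. For $y^\delta=\delta e_2$, the part of $\J$ that depends on $t$ is $\phi(t)^2/2-\delta|t|^{2+\nu}$. It is negative for small $t\ne0$, so a minimizer has $t\ne0$. Stationarity gives $2|t|^{2-\nu}(1+o(1))=(2+\nu)\delta$. The error is therefore of exact order $\delta^{1/(2-\nu)}$, and every exponent in $(1/2,1)$ occurs. So the rate of exact minimizers in the case $\mu(\Lambda_\kappa)=0$ cannot be decided from the first two derivatives of $F$ at $\xd$.
\end{example}

\section{Conclusion}

For all $\alpha\ge\beta\ge0$ we gave two characterizations of the linear convergence rate as $\delta\to0$. The rate holds for all points with $\J(x)\le\J(\xd)$ exactly when $\xd$ is sparse and the critical cone is trivial. This follows from either the source condition or the tangential cone condition of \cite{DH24}. For minimizers and their $\varepsilon$-approximations, the exact condition is weaker: a source element must exist and the curvature $\mu(\Lambda_\kappa)$ must be positive. When the critical cone is nontrivial, the constant in the parameter choice can decide between the rates $\delta$ and $\delta^{1/2}$.

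\end{document}
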